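# Convergence Rates of the Modified 1/5-Success Rule: A Stretched-Exponential Barrier for Convex Functions and a Rugged Function That Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwood and Zhu made the (1+1) evolution strategy globally convergent by requiring a minimum improvement and doubling the step size whenever a window of $n$ trials has very few successes. We determine how fast this strategy can be. On every quasiconvex function with a unique minimizer, and for every improvement threshold, the distance to the minimizer after $t$ windows is almost surely at least $\exp(-o(t^{1-1/n}))$. Two examples show how far this bound extends. Both use large $n$, threshold zero and a suitable initial state, and both hold with probability arbitrarily close to one. In dimension two or more, a convex function attains the rate $\exp(-t^{1-O(1/n)})$. In dimension four or more, the strategy converges linearly to the global minimizer of a rugged, discontinuous function.

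**Keywords**

Convergence rate, evolution strategies, lower bounds, self-adaptation

## 1 Introduction

The 1/5-success rule of Rechenberg (1973) lets an evolution strategy (ES) converge *linearly* on simple functions: the distance to the minimizer decays exponentially with time. Rudolph (1999) showed that the rule can also trap the search near a local minimum. Greenwood and Zhu (2001) responded with a modified rule that enlarges the step size when progress stalls. They proved that it reaches any prescribed accuracy with probability one on a broad class of measurable functions, but they gave no rate. In their experiments the rule did poorly on a convex function and comparatively well on rugged ones.

In this paper we ask how good a rate could be added to their theorem for the elitist ES, even on the most favorable function. We first prove that linear convergence to a unique minimizer is impossible on every quasiconvex function. With windows of $n$ trials, the logarithm of the distance falls by at most order $t^{1-1/n}$ in $t$ windows. For large $n$ and dimension at least two, a convex example shows that the best exponent is $1-\Theta(1/n)$.

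One might expect the barrier to hold for all functions, since convexity usually helps an optimizer. It does not. For large $n$ and dimension at least four, we construct a discontinuous function on which the same ES converges linearly. Both examples accept every strict improvement, start from a chosen state, and succeed with high probability.

## 2 Background

The task is to minimize $f$ over a bounded set $E\subset R^N$ of diameter $D$. We put $f=+\infty$ outside $E$. Greenwood and Zhu assume that

($i$) $E$ is measurable,

($ii$) $f$ is measurable,

($iii$) $f$ attains its minimum, and

($iv$) $\{f\le \min f+a\}$ has positive volume for every $a>0$.

In one *trial*, the parent $x$ produces the offspring $x+\sigma z$, where $z$ is a fresh standard normal vector. The trial is a *success*, and the offspring replaces the parent, if $f(x+\sigma z)<f(x)-\varepsilon$. A *window* consists of $n\ge5$ trials. With $c=0.85$, a window with $J$ successes changes the step size to

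$$
\sigma'=\begin{cases}\min(\sigma/c,D)&\text{if }J>n/5\\ \sigma&\text{if }J=n/5\\ c\sigma&\text{if }n/20\le J<n/5\\ \min(2\sigma,D)&\text{if }J<n/20.\end{cases}\tag{1}
$$

We write $(x_t,\sigma_t)$ for the state after $t$ windows, with $0<\sigma_0\le D$. Greenwood and Zhu proved that if $\varepsilon>0$ and ($i$)–($iv$) hold, then almost surely $f(x_t)\le\min f+\varepsilon$ for some $t$. We allow any $\varepsilon\ge0$.

Much is now known about rules without the last line of Eq. (1). Linear rates were proved on the sphere by Jägersküpper (2003) and Akimoto et al. (2018), on smooth strongly convex functions by Morinaga et al. (2022), and on smooth Polyak–Łojasiewicz functions by He (2026). The general lower bounds of Teytaud and Gelly (2006) and Jägersküpper (2007) limit the speed of linear convergence but do not exclude it. Dietzfelbinger et al. (2008) obtained a stronger bound for a one-dimensional search with no adaptation. We know of no earlier rate analysis of Eq. (1).

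Several ideas below come from elsewhere. Glasmachers (2020) measured progress by quantiles of sublevel sets and analyzed the collapse of the step size at sharp kinks. Potentials that combine position and step size appear in Akimoto et al. (2018). The use of a hierarchy in which each level repairs the rare failures of the level below follows Gács (1986).

We use Chernoff bounds for adapted sequences and two maximal inequalities. By Ville's inequality, a nonnegative supermartingale ever exceeds $\lambda$ times its initial value with probability at most $1/\lambda$. By Doob's inequality, the running average of nonnegative i.i.d. variables ever exceeds $\lambda$ times their mean with probability at most $1/\lambda$. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $n$ and $N$ and may change from line to line.

## 3 Modified 1/5-success Rule and its Rate of Convergence

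We give the lower bound first, followed by the two examples.

### 3.1 Quasiconvex Functions

A function is *quasiconvex* if all sets $\{f<a\}$ are convex. Fix a minimizer $x^*\ne x_0$, and write $r_t=|x_t-x^*|$ and $u_t=\sigma_t/r_t$.

**Theorem 1** *Let $f$ be quasiconvex. For every $\varepsilon\ge0$, every initial state and every $t\ge1$,*

$$
\mathbb E\Big[\max_{s\le t}\ln\frac{r_0}{r_s}\Big]\le C\,t^{1-1/n},\tag{2}
$$

*where $C$ depends only on $n$ and $N$. Moreover, with probability one, either*

*(a) $\inf_t\sigma_t>0$ and $r_t\ge t^{-1/N-o(1)}$, or*

*(b) $\sum_t u_t^n<\infty$ and $r_t\ge\exp(-o(t^{1-1/n}))$.*

Fast progress needs a step size comparable to $r_t$. The next lemma shows that such a step size risks never becoming much smaller. Put $\bar u=1/(4n\sqrt N)$.

**Lemma 1** *If a window starts with step size $\sigma\ge\bar u\,|x-x^*|$, then with probability at least $\kappa$ the step size never falls below $c\sigma$.*

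*Proof.* Take $x^*=0$ and let $B_\rho$ be the ball of radius $\rho$ about $0$. The set $S(x)=\{f<f(x)-\varepsilon\}$ is convex and omits $x$. Hence every trial fails with probability at least $1/2$. The set also contains $0$ unless it is empty, so the density

$$
d(\rho,x)=\operatorname{vol}(S(x)\cap B_\rho)/\operatorname{vol}(B_\rho)
$$

is nonincreasing in $\rho$. Clearly $d(c\rho,x)\le c^{-N}d(\rho,x)$.

Let $y=x+\sigma z$. If $j\le|z|<j+1$, then $y\in B_{|x|+(j+1)\sigma}$, where $S(x)$ has density at most $d(\sigma,x)$. Summing over $j$ gives

$$
\mathbb E\big[(1+|z|)^{N+1};\,y\in S(x)\big]\le C(1+|x|/\sigma)^N d(\sigma,x).\tag{3}
$$

If $|x|\le\sigma$, the density of $y$ on $B_\sigma$ is at least $\kappa/\operatorname{vol}(B_\sigma)$. Considering the lowest $\theta$-quantile of $f$ on $S(x)\cap B_\sigma$, we obtain for $0<\theta\le1$

$$
\text{Prob}\{y\in S(x)\cap B_\sigma,\ d(\sigma,y)\le\theta d(\sigma,x)\}\ge\kappa\,\theta\, d(\sigma,x).\tag{4}
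$$

Call the state at the start of a window *thin* if $|x|\le\sigma$ and $d(\sigma,x)\le\delta$, where $\delta$ is chosen below. A thin state can be reached as follows. First, $\lceil\log_2(1/\bar u)\rceil$ windows without success give $\sigma\ge|x|$. If the state is not yet thin, let the next trial succeed with $y\in B_\sigma$ and $d(\sigma,y)\le\delta$. By Eq. (4), this has probability at least $\kappa\delta$. Let the rest of that window and all of the next one fail. Since $2c>1$, the state is now thin. The probability of this sequence is bounded below in terms of $n,N,\delta$, and the step size stays at least $c$ times its initial value.

From a thin state we define a *cycle*. Wait for the next success, say from $x$ to $y=x+\sigma z$. Then wait for the first later window that starts with step size at least $\max(\sigma,|y|)$, a number that is at most $D$. The cycle is *interrupted* if another success occurs before that window. An uninterrupted cycle either never ends, or ends in a thin state whose step size is at least the initial one. During it, the step size is at least $c$ times the initial one.

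Let $d_j$ be the density at the start of cycle $j$. Set $d_j=0$ if an earlier cycle was interrupted or never ended. At the first success of cycle $j$ we have $|x|\le\sigma$ and $d(\sigma,x)\le d_j$. Conditionally on that success, Eqs. (3) and (4) give

$$
\mathbb E(1+|z|)^{N+1}\le C,\qquad \text{Prob}\{d(\sigma,y)\le d_j/2\}\ge\kappa .
$$

Since always $d_{j+1}\le d(\sigma,y)\le d_j$, the second bound yields $\mathbb E d_{j+1}\le(1-\kappa/2)\mathbb E d_j$.

The second wait lasts at most $C(1+|z|)$ trials, all with step size at least $c\sigma$. By Eq. (3), each succeeds with probability at most $C(1+|z|)^Nd_j$. So cycle $j$ is interrupted with probability at most $C\,\mathbb E d_j$. The sum over $j$ is at most $C\delta$, and we choose $\delta$ to make this at most $1/2$. □

*Proof of Theorem 1.* Divide the run into alternating phases. A *small* phase, which may be empty, lasts while $u_t<\bar u$. A *large* phase starts at a time $\tau$ with $u_\tau\ge\bar u$ and lasts while $\sigma_t\ge c\sigma_\tau$. By Lemma 1, the expected number of phases is at most $C$.

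In a large phase, each offspring lies within $\theta r_\tau$ of $x^*$ with probability at most $C\theta^N$. By a union bound, the expected maximum of $\ln(r_\tau/r_s)$ over its first $t$ windows is at most $C\ln(t+1)$.

Now consider a window of a small phase, and let primes denote values at its end. Let $M$ be the sum of the lengths of its $n$ normal vectors. Let $q\ge2^{-n}$ be the probability of no success, in which case $u'=2u\le1$. If $q\ge2^{1-n}$, this event contributes at least $2u^n$ to $\mathbb E\min(u',1)^n$. Otherwise it contributes at least $u^n$. In that case, with probability at least $1/2$ there is a success and $uM\le1$, which gives $u'\ge cu/2$. In both cases

$$
\mathbb E\min(u',1)^n\ge(1+\kappa)u^n .
$$

Apply optional stopping to the bounded process $\min(u_t,1)^n$ in each small phase. This gives

$$
\mathbb E\sum_{s\text{ in small phases}}u_s^n\le C.\tag{5}
$$

Let $\Delta=\ln^+(r/r')$. For every $\sigma$, the offspring density at $y$ is at most $C|y-x|^{-N}$. Hence a trial reduces the distance by a factor $\theta\le1/2$ with probability at most $C\theta^N$, and $\mathbb E\Delta^2\le C$. If $uM\le1/2$, then $\Delta\le2uM$. The opposite event has probability at most $Cu^2$, so the Cauchy–Schwarz inequality gives $\mathbb E\Delta\le Cu$. By Hölder's inequality and Eq. (5), the small phases contribute at most $Ct^{1-1/n}$ to the left side of Eq. (2). This proves Eq. (2).

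With probability one some phase lasts forever. If it is large, then $\inf\sigma_t>0$, and the Borel–Cantelli lemma gives $r_t\ge(t\ln^2t)^{-1/N}$ for all large $t$. If it is small, then $\sum u_t^n<\infty$ by Eq. (5). Hölder's inequality, applied to the tails of this series, gives $\sum_{s<t}u_s=o(t^{1-1/n})$. The sum of the $\Delta$'s differs from the sum of their conditional means by a martingale with bounded conditional variances, which is almost surely $o(t^{2/3})$. This gives (b). □

Two remarks are in order. First, the proof uses only that a window without success doubles $\sigma$ up to the cap, and that always $c\sigma\le\sigma'\le D$. No retuning of the fractions $1/5$ and $1/20$ that preserves these properties can remove the barrier.

Second, case (a) is no faster than pure random search, and it always occurs on the sphere function. For $\varepsilon>0$ there are only finitely many successes. For $\varepsilon=0$, the law of $J$ tends to the binomial law with parameter $1/2$ as $u\to0$, so $\ln\sigma$ has positive drift for small $u$. Thus $u_t\to0$ would force $\sigma_t\to\infty$, which is impossible.

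### 3.2 A Convex Function Near the Barrier

**Theorem 2** *There are absolute constants $n_0$ and $C_0$ with the following property. For $n\ge n_0$ and $N\ge2$ there is a convex Lipschitz function on a ball, with unique minimizer $0$, such that for every $\eta>0$ the ES with $\varepsilon=0$ and a suitable initial state satisfies*

$$
\text{Prob}\{|x_t|\le\exp(-t^{1-C_0/n})\text{ for all }t\}\ge1-\eta .
$$

*Proof.* Write $x=(\bar x,y)\in R^{N-1}\times R$ and $s=|\bar x|$. On the ball of radius $1/3$ let

$$
f(x)=s+6\max(|y|,w(s)),\qquad w(s)=s\,(\ln(1/s))^{-a},\quad w(0)=0,
$$

where $0<a\le1/4$ is chosen below. Since $w$ is increasing and convex with bounded derivative, $f$ is convex and Lipschitz. Also $f(x)\ge|x|$. The graph is a sharp valley with a flat floor of half-width $w$. We show that $\sigma$ stays close to $w$.

Number the windows $k=k_0,k_0+1,\dots$, and start with $y=0$, $f=e^{-k_0}$ and $\sigma=w(s)$. Below, $o(1)$ refers to $k_0\to\infty$ with $n$ and $N$ fixed. Define

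$$
\Psi=\sigma+24|y|/n,\qquad Y=\Psi/w(s),\qquad Z=w(s)/\sigma .
$$

Window $k$ starts *normally* if $Y,Z\le k^{a/4}$ and $f\le e^{-\sqrt k}$. It is *tame* if all its normal vectors satisfy $|z|\le\ln k$. We stop the run when either property first fails.

At a normal start, $\Psi/s\le k^{-a/4}$ and $f\le2s$. Since $sw'(s)\le2w(s)$, a tame window changes $s$ and $w(s)$ by factors $\exp(o(1)\sigma/\Psi)$.

*Single trials.* Let $\xi$ be the component of $z$ along $\bar x$, and let $\zeta$ be its last coordinate. Given the past, these are independent standard normal variables. The change in $s$ is at least $\sigma\xi$, and it is $\sigma(\xi+o(1))$ if $|z|\le\ln k$. Put $A=10^7$. The following hold as long as the window has been tame.

1. With probability at least $0.052$, a trial lowers $f$ by at least $\kappa\sigma$. Indeed, for $|z|\le\ln k$ the change in $f$ is at most $\sigma(\xi+6|\zeta|+o(1))$, and $\text{Prob}\{\xi+6|\zeta|<0\}=\arctan(1/6)/\pi>0.0525$.

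2. If the window starts with $Z\ge A$, a trial succeeds with probability at least $0.24$. Indeed, suppose $\xi<-0.01$, $y\zeta\le0$, $|\zeta|\le10$ and $|z|\le\ln k$. Then $s$ decreases and $\max(|y|,w)$ does not increase.

3. Put $v=6(|y+\sigma\zeta|-|y|)/\sigma$. If the window starts with $Y\ge A$ and has $\sum|\zeta|\le n$, then every success has $\xi+v<0.001$. Indeed, a success requires $\xi+v<6(w-|y|)_+/\sigma$. This suffices if $\sigma\ge10^5w$ at the start. Otherwise $|y|\ge4\cdot10^5nw$ at the start, and $|y|$ stays above $w$ throughout.

Let $I$ be the indicator of $\xi+v<0.001$. Given the past, $v$ is independent of $\xi$ and has density at most $2/(6\sqrt{2\pi})<0.133$. Therefore

$$
\mathbb E[I(1+v)_+]\le\tfrac{0.133}{2}\,\mathbb E(1.001-\xi)^2<0.134,\qquad
\mathbb E[Iv_+]\le\tfrac{0.133}{2}\,\mathbb E(0.001-\xi)_+^2<0.034 .
$$

*Single windows.* Suppose $Y\ge A$. Let $V=6(|y'|-|y|)/\sigma$, which is the sum of $v$ over the successes. Both variables in the last display are at most $1+6|\zeta|$, so Chernoff bounds apply. For an absolute $\beta>0$ and large $n$, the probability that the window is tame but violates one of

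$$
\textstyle\sum|\zeta|\le n,\qquad J\ge n/20,\qquad J+V\le0.14n,\qquad V\le0.035n\tag{6}
$$

is at most $e^{-\beta n}$. Put

$$
X=(\Psi'-\Psi)/\sigma=\sigma'/\sigma-1+4V/n .
$$

Under Eq. (6) we have $X\le-0.15+0.14$ if $J<n/5$, and $X\le0.18-0.24$ otherwise. In any case $X\le1+24\sum|\zeta|/n$. Take $\gamma=\beta_1n$ with a sufficiently small absolute $\beta_1>0$. For an absolute $C_1$ and large $n$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[e^{\gamma(X+0.005)};\text{ tame}]\le e^{-0.005\gamma}+e^{-\beta n/2+C_1\gamma}\le1 .
$$

In a tame window, $Y'/Y\le\exp((X+0.005)\sigma/\Psi)$. Since $\sigma/\Psi\le1$, Jensen's inequality yields

$$
\mathbb E[(Y'/Y)^\gamma;\text{ tame}]\le1\quad\text{if }Y\ge A.\tag{7}
$$

By item 2, after decreasing $\beta$ and $\beta_1$ if necessary, we also have

$$
\mathbb E[(Z'/Z)^\gamma;\text{ tame}]\le0.9^\gamma+e^{-\beta n}1.2^\gamma\le1\quad\text{if }Z\ge A.\tag{8}
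$$

*The whole run.* Choose $a=8/\gamma$. An excursion of $Y$ or $Z$ above $A$ that begins at window $k$ begins at a value at most $C\ln k$. By Eqs. (7), (8) and Ville's inequality, it reaches $k^{a/4}$ through tame windows with probability at most $(C\ln k)^\gamma k^{-2}$. The sum over $k\ge k_0$ is $o(1)$. So is the probability that some window is not tame.

It remains to control $\Lambda=\ln(1/f)$. By item 1, the following has probability $1-o(1)$: for every $k\ge2k_0$ that the run reaches, at least $k/50$ of the windows in $[k/2,k)$ lower $f$ by $\kappa\sigma$ or more. If $\Lambda_k\le k$, each of them raises $\Lambda$ by at least

$$
\kappa\sigma/f\ge\kappa w/(2sZ)\ge\tfrac{\kappa}{2}(2k)^{-a}k^{-a/4}.
$$

Hence $\Lambda_k\ge\min(k,\kappa k^{1-5a/4})\ge k^{1-2a}$. For $k<2k_0$ the same bound follows from $\Lambda_k\ge k_0$. Since $k^{1-2a}\ge\sqrt k$, the run is never stopped, with probability $1-o(1)$. The theorem follows with $C_0=16/\beta_1$. □

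The probability in Theorem 2 cannot be one. From every initial state, enough failures lead to the situation of Lemma 1, so case (a) of Theorem 1 has positive probability.

### 3.3 A Rugged Function Beyond the Barrier

**Theorem 3** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $N\ge4$ and $\eta>0$. There are a function on a ball that satisfies (i)–(iv) and has unique minimizer $0$, an initial state, and constants $C_2,\lambda>0$ such that the ES with $\varepsilon=0$ satisfies*

$$
\text{Prob}\{|x_t|\le C_2e^{-\lambda t}\text{ for all }t\}\ge1-\eta .
$$

The ES will travel toward $0$ along a fast *main road*, where its step size occasionally runs away. A runaway is caught by a large region of good points, called a *net*. From there a slow *detour* leads back to the main road. Failures of this mechanism are caught by nets of higher order.

**The construction.** Let $E$ be the ball of radius 2, and let $k_0$ be large in terms of $n,N,\eta$. For $k\ge k_0$ put

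$$
h_k=\lceil2^{k/10}\rceil,\qquad \delta_k=2^{-10k},\qquad v_k=\big(-e_1+\cos(1/k)e_2+\sin(1/k)e_3\big)/\sqrt2 .
$$

Let $\ell_{k_0}=2h_{k_0}$ and $\ell_k=2\ell_{k-1}+2h_k$. Then $2^{k-k_0}\le\ell_k\le2^k$.

A *block* of order $k$ has an outer radius $R$, which is a power of two, and inner radius $R'=2^{-\ell_k}R$. It is the following ordered list of open balls, each equipped with a *mesh*.

1. The *head*: the balls $B(-se_1,s/10)$, where $s$ runs downward through the numbers $2^{-j/32}$ in $(2^{-h_k}R,R]$. The mesh is $2^{-0.8k}s$.
2. Two *children*, omitted if $k=k_0$. These are blocks of order $k-1$ with outer radii $2^{-h_k}R$ and $2^{-h_k-\ell_{k-1}}R$.
3. The *tail*: defined like the head, with $s\in(R',2^{h_k}R']$.
4. The *net*: the ball with center $(R/8)e_1$ and radius $(1-2^{-k})R/8$. The mesh is $2^{-2k}\delta_kR$.
5. The *detour*: balls $B(a,\delta_k|a|)$ with mesh $2^{-k}\delta_k|a|$. Their centers follow the shorter circular arc about $0$ from $(R/8)e_1$ to $(R/8)v_k$, then the segment to $(R'/2)v_k$, and then the shorter arc to $-(R'/2)e_1$. Both endpoints are centers. The arc length from a center $a$ to the next is $\delta_k|a|/4$, except that the last gap may be shorter.

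Concatenate *top-level* blocks of orders $k_0,k_0+1,\dots$. The first has $R=1$, and each subsequent outer radius equals the preceding inner radius. The heads and tails of all blocks form the main road.

A point *belongs* to the last listed ball that contains it. When we say that a parent is in a part of a block, we mean that it belongs to a ball of that part. For a ball $B(a,\rho)$ with mesh $w$, divide the points that belong to it into the *cells*

$$
(j-1)w\le|x-a|<jw,\qquad j=\lceil\rho/w\rceil,\dots,1,
$$

in this order. Let $H_1,H_2,\dots$ be the resulting list of all cells. A head or tail of order $k$ has at most $C2^{0.9k}$ cells. A detour has at most $C\ell_k/\delta_k$ balls, so a whole block has $Q_k\le C2^{12k}$ cells.

Put $\sigma_0=2^{-0.6k_0}$. Choose Borel sets $G_i\subset H_i$, of positive volume whenever $H_i$ has positive volume, such that

$$
\big|\text{Prob}\{x+\sigma z\in G_i\}-0.15\,\text{Prob}\{x+\sigma z\in H_i\}\big|\le2^{-i}/1000\tag{9}
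$$

for all $x\in E$ and $c^i\sigma_0\le\sigma\le D$. It suffices to intersect $H_i$ with a fine periodic family of slabs of density $0.15$. The approximation is uniform because these Gaussian densities form a compact subset of $L^1$.

Define $f=2^{-i}$ on $G_i$, $f(0)=0$, and $f=1$ elsewhere in $E$. Conditions ($i$)–($iv$) hold. Let $x_0$ lie in some $G_i$ of the first ball.

**Success probabilities.** A parent in $G_i$ has had fewer than $i$ successes, so $\sigma\ge c^i\sigma_0$. By Eq. (9), its success probability $p$ is within $0.001$ of $0.15$ times the probability of reaching a later cell. In particular, $p\le0.16$ always.

If $x$ belongs to $B(a,\rho)$, then $B(a,|x-a|-w)$ is covered by later cells. Hence

$$
p\ge0.07\quad\text{whenever } w/\sigma\text{ and }\sigma/|x-a|\text{ are small enough in terms of }N.\tag{10}
$$

On the main road and on detours $|x-a|\ge\rho/2$, because a later ball covers $B(a,\rho/2)$. In a net, $|x-a|\ge\delta_kR/8$ and $2^{-k}R/8\le|x|\le R/4$. With $u=\sigma/|x|$, Eq. (10) therefore applies in the following ranges, even if they are enlarged by a factor of two:

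$$
2^{-0.75k}\le u\le k^{-6}\ \text{ (head or tail)},\qquad 2^{-0.9k}\delta_k\le u\le k^{-6}\delta_k\ \text{ (net or detour)}.\tag{11}
$$

**Geometry.** Fix a block $b$ of order $k$. Its points satisfy $0.49R'\le|x|\le1.1R$. Let $\Gamma_j$ be the cone of half-angle $2\delta_j$ about $v_j$. Call a window *short* if the lengths of its mutations sum to at most $k^{-4}|x|$, where $x$ is its first parent.

(G1) In the shell $R'/4\le|y|\le4R$, a point that belongs to a ball after $b$ lies either in some $\Gamma_j$ with $j>k$, or on the main road with $|y|\le1.1R'$. Indeed, the nets and detours of subsequent blocks lie within radius $R'/4$. The nets and arcs of blocks containing $b$ miss the shell, because heads and tails are long.

(G2) Every point of $b$ makes an angle at least $k^{-3}$ with every $v_j$, $j\ge k$, except that the detour of $b$ approaches $v_k$. This is clear for nets and the main road. A detour of order $i<j$ lies within angle $2\delta_i$ of the plane spanned by $e_1$ and $v_i$. The distance of $v_j$ from that plane is $\sin(1/i-1/j)/\sqrt2$.

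(G3) A short window that starts in the head or tail of $b$ keeps the parent on the main road. One that starts in the net or detour of $b$ keeps it in these two parts, or moves it to the main road with $R'/4\le|x|\le2R'$. This follows from (G1) and (G2), since nets and detours approach the direction $-e_1$ only on final arcs. A final arc that comes after a main-road parent $x$ lies within radius $0.6|x|$.

The *entry* into $b$ is the first window start at which the parent belongs to $b$ or a later ball. It is *proper* if the parent is on the main road, $R/4\le|x|\le2R$ and $u\le2^{-0.5k}$. The *exit* is the first window start at which the parent belongs to a ball after $b$. It is *proper* if the parent is on the main road, $R'/4\le|x|\le2R'$ and $u\le2^{-0.6k}$. A proper exit is a proper entry into an immediately following block of order $k$ or $k+1$.

**Lemma 2** *Given the past at a proper entry into $b$, all of the following hold with probability at least $1-2^{-15k}$.*

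1. *The exit from $b$ occurs and is proper, and $\sigma\le R$ until then.*
2. *The first child, if there is one, is entered properly.*
3. *If $b$ has no children, or its second child has a proper exit, then the net and detour of $b$ are not visited.*

*Proof.* Consider the windows from the entry until the exit, or until $\sigma>R$. A window without success doubles $\sigma$, and every success advances the cell. So each dyadic range of step sizes is used by at most $Q_k+1$ windows. Since $\sigma$ decreases at most $Q_k$ times, there are finitely many windows. Put $\sigma_*=2^{-k^2}R'$, and call a window *counted* if $\sigma\ge\sigma_*$. At most $W=C2^{13k}$ windows are counted.

We list five events, each of which fails with probability $o(2^{-15k})$.

(E1) *Every mutation has length at most $k\max(\sigma,\sigma_*)$.*

The failure probability is at most $nW\,\text{Prob}\{|z|>k\}+n(Q_k+1)\sum_{j\ge0}\text{Prob}\{|z|>2^jk\}$. Under (E1), every window with $u\le k^{-6}$ is short. This includes all uncounted windows.

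(E2) *No offspring $y$ of a parent $x$ has $|y|<2^{-k^2}|x|$. No parent in $b$, outside the detour of $b$, has an offspring in $\bigcup_{j\ge k}\Gamma_j$ with $|y|\le4R$.*

For uncounted windows this follows from (E1) and (G2). For counted windows, recall that the offspring density is at most $C|y-x|^{-N}$. The first violation has probability at most $C2^{-Nk^2}$ per trial. On the cones, (G2) bounds the density by $Ck^{3N}\max(|x|,|y|)^{-N}$. So the second violation has probability at most $Ck^{3N}\delta_k^{N-1}\ell_k$ per trial. Since $N\ge4$, the total is at most $Ck^{3N}2^{-16k}$.

(E3) *Call a window regular if $p\ge0.07$ at each of its trials. Any $m$ consecutive regular windows, the first of them counted, multiply $\sigma$ by at most $2^{k/10}0.9^m$.*

Since $p\le0.16$, the probability that a window is regular but fails to multiply $\sigma$ by $c$ is at most $2e^{-\beta n}$, with $\beta>0$ absolute. For $n\ge n_0$ we have $0.85^{300}+2^{301}e^{-\beta n}\le0.9^{300}$. Thus $(\sigma/0.9^m)^{300}$, set to zero at the first irregular window, is a supermartingale. Ville's inequality bounds the failure probability by $W2^{-30k}$.

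(E4) *At most $k^{2n+2}$ windows start in the tail with $u>k^{-6}$ and contain a success that lands in the tail.*

The later tail cells lie within radius $2|x|$. So a trial succeeds into the tail with probability at most $\min(0.16,Cu^{-N})$. Until the next success, $u$ doubles in every window, and a success elsewhere leaves the tail for good. From a start with $u>k^{-6}$, the probability of no further success in the tail is therefore at least $\kappa\,0.84^{6n\log_2k}\ge k^{-2n}$. Hence (E4) fails with probability at most $e^{-k^2}$.

(E5) *At most $k/5$ windows with $2^{-0.75k}R\le\sigma\le2^{-0.5k}R$ both start and end in the children or the tail.*

In such a window, the parent's distance from the net ball is $o(\sigma)$, and $\sigma=o(R)$. By Eq. (9), each trial succeeds into the net or beyond with probability at least $0.07$. The failure probability is at most $0.93^{nk/5}\le2^{-16k}$ for $n\ge n_0$.

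Assume (E1)–(E5). The rest of the argument is deterministic. Let $u_-\ge2^{-11k}$, so that windows with $u\ge u_-$ are counted. Suppose $m$ consecutive windows are short, and those that start with $u\ge u_-$ are regular. Applying (E3) after the last window with $u<u_-$ gives

$$
u_{\rm end}\le2^{k/10}\max(0.95^m u_{\rm start},\,3u_-).\tag{12}
$$

Any one further short window at most triples $u$.

*Step 1: slow passage on the main road.* Suppose a window starts in the head with $u\le2^{-0.5k}$ and $|x|\ge R/4$. Use Eqs. (11) and (12), with $u_-=2^{-0.75k}$, and (G3). By induction, the parent stays on the main road and $u\le2^{-0.4k}$ as long as it is in the head. At this speed, leaving the head takes more than $k^2$ windows. By Eq. (12), the parent leaves with $u\le9\cdot2^{-0.65k}\le2^{-0.6k}$. This proves statement 2.

The same argument applies to a start in the tail with $u\le2^{-0.5k}$ and $|x|\ge8R'$. It gives a proper exit without a visit to the net or detour. Statement 3 will therefore follow once statement 1 is proved.

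*Step 2: the children and the tail.* After the head, $\sigma<2^{-0.75k}R$. Since $\sigma$ at most doubles per window, (E5) gives $\sigma\le2^{-0.5k}R$ at every window start in the children or the tail.

Put $R''=2^{h_k/2}R'$. Consider a window that starts in a child, or in the tail with $|x|\ge R''$. By (E1) and (E2), all its parents satisfy $8R'\le|x|\le2^{-0.4k}R$. By (G1) and (E2), they are in the children, the tail or the net.

We claim that one of these windows either ends in the net, or starts in the tail with $u\le2^{-0.5k}$. Suppose not. Then the parent descends below radius $R''$ within the tail. Before that, Eq. (12) rules out $k^2$ consecutive tail windows with $u\le k^{-6}$. Passing from $u>k^{-6}$ to $u\le k^{-6}$ requires a success, so (E4) allows at most $k^{2n+2}+1$ such stretches. Also by (E4), at most $k^{2n+2}$ other tail windows move the parent.

By (E2), each of these windows lowers $\log_2|x|$ by at most $nk^2$, and so does the window that entered the tail. The total descent is polynomial in $k$. But reaching $R''$ requires a descent of at least $h_k/2-2$. This proves the claim.

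In the second case of the claim, Step 1 finishes the proof. It remains to treat the first.

*Step 3: the net and the detour.* The first window in the net starts with $\sigma\le2^{1-0.5k}R$ and $|x|\le2^{-0.4k}R$. Put $\sigma_-=2^{-1.9k}\delta_kR$. While the parent stays within radius $2^{-0.2k}R$, it remains in the net, by (G1) and (E2). There, Eq. (10) shows that windows with $\sigma_-\le\sigma\le2^{-0.3k}R$ are regular. By induction using (E3) and (E1), for $m\le k^2$ windows we have

$$
\sigma\le2^{k/10}\max(0.9^m2^{1-0.5k}R,\ 2\sigma_-),\qquad |x|\le2^{-0.3k}R .
$$

Since $|x|\ge2^{-k}R/8$ in the net, we reach $u\le2^{-0.7k}\delta_k$ after $k^2$ windows.

Now use Eqs. (11) and (12), with $u_-=2^{-0.9k}\delta_k$, and (G3). By induction, $u\le2^{-0.6k}\delta_k$ and all windows are short until the parent leaves the net and detour. By (G3), that exit is proper. □

*Proof of Theorem 3.* Call a block *faulty* if it is entered properly but the conclusion of Lemma 2 fails. The blocks of order $k$ occupy disjoint intervals of the list. By Lemma 2, their fault indicators are dominated by independent Bernoulli variables with mean $2^{-15k}$. By Doob's inequality, the following holds with probability at least $1-\sum_{k\ge k_0}2^{-k}\ge1-\eta$:

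$$
\text{for all }k\text{ and }m,\text{ at most }2^{-14k}m\text{ of the first }m\text{ blocks of order }k\text{ are faulty.}\tag{13}
$$

Assume Eq. (13). The top-level block of order $k$ is the first block of that order, so it is not faulty. The initial state is a proper entry. Hence all top-level blocks are entered and left properly, and the cap $D$ never acts.

Suppose a block is entered properly and neither it nor a child is faulty. Then its children are entered properly, and its net and detour are not visited. By descending from the top level, we see that every visited net or detour cell lies in a block that is faulty or has a faulty child.

The top-level blocks up to order $K$ contain fewer than $2^{K-k+1}$ blocks of order $k$. The number of cells visited in them is therefore at most

$$
\sum_{k=k_0}^K2^{K-k+1}\big(C2^{0.9k}+2^{-14k}Q_{k+1}\big)\le C2^K .
$$

If $J$ of the first $T$ windows contain a success, then $2^{T-J}c^J\sigma_0\le D$. So $T\le2J+\log_2(D/\sigma_0)$, and the top-level block of order $K$ is left within $C2^K$ windows. From then on,

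$$
|x_t|\le2\cdot2^{-\ell_K}\le2\cdot2^{-2^{K-k_0}}.
$$

For large $t$, take the largest $K$ with $C2^K\le t$. This proves the theorem. □

The examples use $\varepsilon=0$ because a positive threshold permits only finitely many updates. Over any fixed number of windows, the run with threshold $\varepsilon$ agrees with the run with threshold zero with probability tending to one as $\varepsilon\to0$. The examples therefore also limit any improvement of Eq. (2) that is uniform over positive thresholds.

## 4 Relation to the Numerical Results

We report no new experiments. On the 12-dimensional sphere, Greenwood and Zhu obtained a mean value of $9.14$ with their elitist rule and $0.665$ with a fixed step size. This is consistent with Section 3.1, where the step size on the sphere stays bounded away from zero. Theorem 1 applies to their window length $n=50$ and gives the exponent $0.98$.

We have not optimized $n_0$, and we do not claim Theorems 2 and 3 for $n=50$. The function in Theorem 3 is built for this rule, and the theorem makes no prediction about their multimodal benchmarks.

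## 5 Conclusion

The convergence theorem of Greenwood and Zhu for the elitist ES cannot be supplemented by a linear rate on any quasiconvex function with a unique minimizer. For large $n$ and $N\ge2$, the best rate on that class is a stretched exponential with exponent $1-\Theta(1/n)$. For large $n$ and $N\ge4$, a rugged function in their class permits linear convergence with high probability, because it repairs the runaways that the rule produces. Whether this can happen for $N\le3$ remains open, as do the corresponding questions for the non-elitist ES.
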